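# Exact Error Laws at the Cramér–Rao Cost in Active Sequential Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $K$ sources that share a parameter $\theta$ and have unknown private characteristics. We show that an active sequential procedure can prescribe the entire distribution of its estimation error, exactly and at asymptotically no cost in samples. First, suppose that the samples lie in $[0,1]$ and have conditional mean $\theta$. The noise may otherwise be unknown, dependent, or adversarial. We construct an estimator whose error always has the same, nearly Gaussian, distribution with a prescribed variance $\beta$. For i.i.d. sources it uses $\sigma_*^2/\beta+\tilde O(\beta^{-1/2})$ samples on average, where $\sigma_*^2$ is the unknown variance of the best source. The first term is optimal on every instance, and the second is minimax optimal up to logarithmic factors. Second, we extend exactness to all bounded shared and private parameters that are locally smooth functions of bounded moments. The sample complexity attains the Cramér–Rao bound of the best allocation in regular parametric models, and also for sensors with arbitrary unknown symmetric noise.

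## 1 Introduction

### 1.1 Overview

Suppose that two sensors measure the same quantity, with readings distributed as
$$\mathcal N(\theta,\alpha_1)\qquad\text{and}\qquad\mathcal N(\theta,\alpha_2),$$
where the variances are unknown. A statistician wants an estimate of $\theta$ whose reliability is fixed in advance, and wants to use few readings. For one Gaussian sensor, Stein [2] met the strongest form of this requirement. His two-stage estimator has an error whose distribution involves no unknown quantity. Every risk and every coverage probability is then known before sampling starts.

Stein's argument depends on the independence of the Gaussian sample mean and sample variance. If the noise has an unknown shape, the usual guarantees are limit theorems, conservative inequalities, or statements under a prior. The framework of Mukherjee, Tajer, Chen, and Das [1], which is our starting point, takes the last route. It assigns a tolerance to the posterior variance of each shared and private parameter, and asks how few actively chosen samples can meet all the tolerances.

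We keep this sampling model and ask for Stein's guarantee, with no prior. We prove that the guarantee needs neither Gaussian noise nor a parametric model, and that it does not increase the leading term of the sample complexity.

### 1.2 Related Literature

**Active sampling for estimation.** Sequential design was initiated for testing in [4] and developed for Bayesian estimation in [5]. Shared and private parameters with separate tolerances are studied in [1]. Asymptotic normality and efficiency of greedy designs in several dimensions are proved in [6]. Choosing among unbiased sources is treated as a bandit problem in [7]. These results do not determine the finite-sample law of the error.

**Exact and guaranteed precision.** Fixed sample sizes cannot give Stein's guarantee even for Gaussian data [3]. Exact sequential error laws are known in special models, such as diffusions whose drift is linear in the parameter [8]. The closest distribution-free result is Huber's estimator [9], whose relative error has a known law. It converts bounded samples into coin flips, so its cost does not benefit from a small variance. Procedures and intervals that adapt to the variance have asymptotic [10] or conservative [11, 12] coverage.

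**Transforming experiments.** Bernoulli factories turn coins of unknown bias into other coins exactly [13, 14]. Li and Liu [15] bound the cost of exactly reproducing one experiment from another by ratios of Kullback–Leibler divergences. Approximate reductions based on signed kernels are given in [16]. These works start from a specified family of likelihoods, which our basic procedure does not need.

**Borrowed tools.** We use the Poisson product estimator of an exponential (see [17]) and McLeish's product from the martingale central limit theorem [18]. Lemma 4 combines randomized debiasing [19] with bias correction and subsample averaging in the manner of [13, 14]. Lemma 1 is a version of Wolfowitz's inequality [20].

### 1.3 Contributions

- **Estimator.** We add data-dependent noise to a weighted average so that the total error has a prescribed law. The main step is to show that the required noise distribution is nonnegative on *every* sample path.
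- **Sampling rule.** For a common mean, an optimistic rule learns the best source within the optimal order of remainder, up to logarithms. With private parameters, the allocation is first-order optimal for all the tolerances together.
- **Stopping rule.** Samples are triggered by a random clock whose rate is regulated by a variance budget. The budget is never exceeded, whatever the data.

## 2 Active Sampling Model

At step $t$, a procedure selects a source $\psi(t)\in[K]$ and observes a sample $Y_t$. It stops after $T<\infty$ samples, of which $N_i$ come from source $i$, and reports its estimates. Every decision may use the past and fresh independent randomization.

We write $\iota=\sqrt{-1}$, and $\hat\nu$ for the characteristic function of a law $\nu$. The letter $C$ denotes constants that may change between occurrences. They are absolute in Section 4 and its proofs.

## 3 Problem Statements

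### 3.1 Estimating Shared Parameters

A procedure is **exact with tolerance $\beta$** on a model if $\hat\theta-\theta$ has the same law under every member of the model, and this law has mean zero and variance at most $\beta$. We seek an exact procedure with the smallest $\mathbb E[T]$.

Our error law $\rho_{\beta,\eta}$ is the distribution of
$$\sqrt\beta\,\big(\sqrt{1-2\eta}\;G+JE\big).\tag{1}$$
Here $G$ is standard normal, $J$ is Bernoulli$(\eta)$, $E$ has density $e^{-|x|}/2$, and the three are independent. The variance of (1) is $\beta$.

An exact procedure has average quadratic cost at most $\beta$ under every prior. Exactness is a different requirement from the constraint in [1] on the posterior variance given all the data.

### 3.2 Estimating Shared and Private Parameters

Let $\vartheta=(\vartheta_0,\dots,\vartheta_K)=(\theta,\alpha_1,\dots,\alpha_K)$. Each $\hat\vartheta_j$ must be exact with its own tolerance $\beta_j=b_j/n$, where the $b_j>0$ are fixed and $n$ grows. The joint law of the errors is not prescribed. Parameters that need not be estimated are omitted from $\vartheta$, and they may be infinite-dimensional.

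### 3.3 Technical Assumptions

Each result uses some of the following assumptions.

- **A$_1$:** Each $Y_t$ lies in $[0,1]$. Its conditional mean, given everything that precedes it (including the procedure's randomization so far), is $\theta$.
- **A$_2$:** The sources are independent, source $i$ produces i.i.d. samples with law $P_i$, and $P=(P_1,\dots,P_K)$ belongs to a model $\mathcal M$.
- **A$_3$:** The map $\vartheta$ is bounded on $\mathcal M$, and a countable collection of charts covers $\mathcal M$.

A *chart* consists of bounded measurable vector-valued statistics $g_1,\dots,g_K$, an open set $O$, and a $C^3$ map $\Psi$ on $O$. With $\mu(P)\triangleq(\mathbb E_{P_i}g_i)_{i\in[K]}$, we require
$$\vartheta(P)=\Psi(\mu(P))\quad\text{whenever }P\in\mathcal M\text{ and }\mu(P)\in O .$$
The chart *covers* these $P$. No uniformity across charts is assumed. We will verify A$_3$ for two classes.

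**(P) Regular parametric models.** The parameter $\vartheta$ determines $P$, is identifiable, and ranges over a compact box $\Omega$. On a neighborhood of $\Omega$, the densities are positive and $C^3$ in $\vartheta$, with derivatives dominated by integrable functions. The Fisher matrices $I_i(\vartheta)$ are finite, their sum is positive definite, and
$$\mathrm{KL}(P_{i,\vartheta}\|P_{i,\vartheta+h})=\tfrac12h^\top I_i(\vartheta)h+o(|h|^2).$$

**(S) Sensors with unknown symmetric noise.** Source $i$ produces $\theta+Z_i$, where $\theta$ lies in a known bounded open interval and $Z_i$ has an arbitrary law symmetric about zero. Only $\theta$ is estimated. We write $I_i\in(0,\infty]$ for the Fisher information for location of $Z_i$.

## 4 Active Sampling for Shared Parameters

Fix $0<\eta\le\beta\le1/100$, and define
$$L\triangleq4\sqrt{\log(1/\eta)},\qquad A\triangleq64L^3,\qquad \ell\triangleq\log(K/\beta^4),\qquad \kappa\triangleq(A+\sqrt{K\ell})\sqrt\beta .$$

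### 4.1 Poisson-weighted Estimator

An auxiliary clock $r$ runs from $1$ down to $0$ at unit speed. Samples are taken at the jumps of a point process with rate $\lambda$. At the start and after each sample, the procedure fixes the next source and a center $c\in[0,1]$. If sample $t$ is taken with center $c_t$ at rate $\lambda_t$, its weighted residual is
$$a_t\triangleq(Y_t-c_t)/\lambda_t .$$
Let
$$Q(z)\triangleq(1+\iota z)\,e^{-\iota z-z^2/2}.$$
Each sample receives a factor $f_t(\omega)$, specified in Section 4.3, whose conditional mean given the sample and the past is $Q(a_t\omega)$. The estimator is
$$\hat\theta\triangleq\int_0^1c\,\mathrm dr+\sum_{t=1}^Ta_t+\xi,\tag{2}$$
where, given the history, $\xi$ is drawn from the law with characteristic function
$$\hat\rho_{\beta,\eta}(\omega)\,\exp\Big(\frac{\omega^2}2\sum_{t=1}^Ta_t^2\Big)\prod_{t=1}^Tf_t(\omega).\tag{3}$$
The exponential in (3) removes the variance already contributed by the data. The factors $f_t$ cancel the remaining discrepancy.

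### 4.2 Optimistic Sampling Rule

Suppose that source $i$ has been sampled $n_i$ times. Let $\hat m_i$ be its sample mean and $\hat s_i^2$ its unbiased sample variance, both set to zero if $n_i<2$. Put $\delta_i\triangleq\sqrt{2\ell/\max(n_i-1,1)}$. The next source, center, and variance bound are
$$\psi\in\arg\min_i(\hat s_i-\delta_i),\qquad c=\hat m_\psi,\qquad x=(\hat s_\psi+2\delta_\psi)^2+\kappa .\tag{4}$$

### 4.3 Stopping Rule

The procedure keeps a budget $u$, initially $u_0\triangleq(1-2\eta)\beta-2\beta^{3/2}$. The rate is
$$\lambda\triangleq\frac{xr}{u}+\frac A{\sqrt u}.\tag{5}$$
After sample $t$, the budget decreases by $a_t^2$. Since $a_t^2\le u/A^2$, it stays positive. Sampling stops when $r=0$. Until then, the procedure is in one of three phases.

1. Initially, each sample is *marked* with probability $\varepsilon_t\triangleq A|a_t|^3/u^{3/2}\le A^{-2}$, where $u$ is the budget before the sample. An unmarked sample has $f_t=1$. A marked sample has $f_t=1+(Q(a_t\omega)-1)/\varepsilon_t$. It also halves the updated budget and starts Phase 2.
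2. In Phase 2, there are no marks and $f_t=Q(a_t\omega)$.
3. Phase 3 starts once $M\triangleq\lceil\beta^{-2}\rceil$ samples have been processed. The budget is reset to $\beta^{3/2}$, and $x=1$ from then on. There are no marks and $f_t=Q(a_t\omega)$.

### 4.4 Performance Guarantees

Let $\mathcal M_0$ contain all $K$-tuples of laws on $[0,1]$ with a common mean. Write $\sigma_i^2$ for their variances and $\sigma_*\triangleq\min_i\sigma_i$.

**Theorem 1 (Converse).** *Every procedure that is exact with tolerance $\beta$ on $\mathcal M_0$ satisfies, at every $P\in\mathcal M_0$,*
$$\mathbb E[T]\ge\max\Big\{\frac{\sigma_*^2}\beta,\ \frac1{32\sqrt\beta}\Big\}.$$
*If its error law is Gaussian, then also $\mathbb E[T]\ge1/(23\beta)$. On the model of all real-valued sources with a common mean and variances below $1$, every exact procedure has $\mathbb E[T]=\infty$.*

*Proof.* See Appendix B.

Thus, adapting to a small variance requires $\eta>0$, and boundedness cannot be replaced by a variance bound.

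**Theorem 2 (Exactness).** *Under A$_1$ alone, the procedure (2)–(5) has $\mathbb E[T]<\infty$, the function (3) is always a characteristic function, and*
$$\hat\theta-\theta\sim\rho_{\beta,\eta}.$$

*Proof.* See Appendix C.

**Theorem 3 (Achievability).** *Under A$_1$ and A$_2$, if $\kappa\le1$, then*
$$\mathbb E[T]\le\frac{\sigma_*^2}{\beta}+C\,\frac{\log^{3/2}(1/\eta)+\sqrt{K\log(K/\beta)}}{\sqrt\beta},
\qquad
\mathbb E\Big|T-\frac{\sigma_*^2}\beta\Big|\le\frac{C\sqrt\kappa}\beta .$$

*Proof.* See Appendix D.

Fix $K$ and take $\eta=\beta^p$ for any fixed $p\ge1$. Theorems 1–3 place the minimax value of $\mathbb E[T]-\sigma_*^2/\beta$ between $\beta^{-1/2}/32$ and $O(\beta^{-1/2}\log^{3/2}(1/\beta))$. The quantiles of (1) give fixed-width confidence intervals whose coverage *equals* the nominal level for every bounded noise. To first order, they use the Chow–Robbins sample size [10] of the best source.

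## 5 Active Sampling for Shared and Private Parameters

### 5.1 Estimators

A *probe* is a sequential subroutine whose output is bounded and has mean $\vartheta(P)$ for every $P\in\mathcal M$. Appendix F builds probes for each chart and each rational allocation. They remain unbiased even when the chart does not cover $P$. We apply the estimator of Section 4 to each coordinate of the probe outputs.

### 5.2 Sampling and Stopping Rules

A pilot of $o(n)$ expected samples selects the probe with the best product of cost and variance, measured against the tolerances. One copy of the procedure of Section 4 is then run for each parameter. All copies read the same stream of fresh probe outputs, and sampling ends when all have stopped. A poor pilot affects only the cost.

### 5.3 Performance Guarantees

Let $q$ range over probability vectors on $[K]$ with positive entries. For a chart covering $P$, let $\nabla_i$ denote the gradient in the block of $\mu$ that belongs to source $i$. Define
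$$v_{ij}\triangleq\operatorname{Var}_{P_i}\big(\nabla_i\Psi_j(\mu(P))\cdot g_i\big),\qquad
W(P)\triangleq\inf_{\text{charts covering }P}\ \inf_q\ \max_j\frac1{b_j}\sum_i\frac{v_{ij}}{q_i}.$$
This is the cost suggested by the delta method when the best chart and allocation are known. The information bounds are
$$V\triangleq\inf_q\max_j\frac1{b_j}\Big[\Big(\sum_iq_iI_i(\vartheta)\Big)^{-1}\Big]_{jj}\ \text{ in (P)},\qquad
V\triangleq\frac1{b_0\max_iI_i}\ \text{ in (S)}.$$

**Theorem 4 (Converse).** *Every exact procedure satisfies $\mathbb E[T]\ge nV$ at every interior parameter of a model (P), and at every member of the model (S).*

*Proof.* See Appendix E.

**Theorem 5 (Achievability).** *Under A$_2$ and A$_3$, there are procedures, indexed by $n\ge n_0$ with $n_0$ independent of $P$, such that for every $P\in\mathcal M$ and every $j$,*
$$\hat\vartheta_j-\vartheta_j\sim\rho_{b_j/n,\;n^{-2}}\quad\text{for all }n\ge n_0,\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\mathbb E[T]}n\le W(P).$$

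*Proof.* See Appendix F.

**Theorem 6 (Achievability).** *Models (P) and (S) satisfy A$_3$ with charts for which $W\le V$. Hence exact procedures attain $\mathbb E[T]/n\to V$ at all the points in Theorem 4.*

*Proof.* See Appendix G.

For example, consider the sensors $\mathcal N(\theta,\alpha_i)$ with compact parameter ranges and $\alpha_i>0$. The optimal constant is
$$V=\sum_i\frac{2\alpha_i^2}{b_i}+\Big(\min_i\alpha_i\Big)\Big(\frac1{b_0}-\sum_i\frac{2\alpha_i}{b_i}\Big)^{+}.$$
In (S), the error law is exact without any moment or smoothness assumption on the noise. The cost matches, to first order, the bound for known noise distributions. This combines Stein's guarantee with the adaptive efficiency of [24].

## 6 Conclusions

Active sequential sampling can fix the whole law of each estimation error while attaining the information bound. For a bounded common mean, exactness needs no independence, and the remainder in the sample complexity is optimal up to logarithms. Our numerical constants are large and have not been optimized. We have not determined the second-order cost under A$_3$ or treated unbounded targets.

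## Appendix A. Useful Lemmas

The chain rule and data processing give the standard inequality
$$\mathrm{KL}\big(\mathrm{Law}_P(\hat\theta)\,\|\,\mathrm{Law}_{P'}(\hat\theta)\big)\le\sum_i\mathbb E_P[N_i]\,\mathrm{KL}(P_i\|P_i').\tag{6}$$

**Lemma 1.** *Let $\hat\theta$ be exact with tolerance $\beta$, and let $\mathbb E_P[T]<\infty$. Suppose that, for small $h$, the model contains $P^h$ with parameter $\theta+h$ and $\mathrm{KL}(P_i\|P_i^h)\le(J_i+o(1))h^2/2$. Then $\sum_i\mathbb E_P[N_i]J_i\ge1/\beta$.*

*Proof.* Put $y=-h(\hat\theta-\theta)/\beta$ and $U=1+y+y^2/2>0$. Since $|\log U-y|\le C\min(y^2,|y|^3)$, dominated convergence gives $\mathbb E_P\log U=o(h^2)$. Also, $\mathbb E_{P^h}U\le1-h^2/(2\beta)+O(h^4)$. The left side of (6) is at least $\mathbb E_P\log U-\log\mathbb E_{P^h}U$. Divide by $h^2$ and let $h\to0$. ∎

**Lemma 2.** *Let $1\le s\le1/\eta$ and $\Lambda(x)=e^{-|x|/s}/(2s)$. Let $H$ be the law that puts mass $1-\eta$ at zero and has density $\eta\Lambda$ elsewhere. Suppose that $\varepsilon\in(0,1]$ and that the real numbers $a,d_1,\dots,d_m$ satisfy*
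$$|a|^3/\varepsilon+\sum_k|d_k|^3\le1/(16L^3).$$
*Then $\hat H(\omega)e^{-\omega^2/2}R(\omega)$ is a characteristic function, where*
$$R(\omega)\triangleq\Big(1+\frac{Q(a\omega)-1}\varepsilon\Big)\prod_kQ(d_k\omega).$$

*Proof.* Note that $L\ge8$. We have $|Q|\le1$ on the real line, and
$$Q'(z)/Q(z)=-\iota z^2/(1+\iota z).$$
Let $\tau=\sum_k|d_k|^3$ and $\omega=v+\iota y$ with $|y|\le L$, so that $|d_ky|\le1/2$. Integrate the derivative of the product from $0$ to $v$, and then its logarithmic derivative from $v$ to $\omega$. This gives
$$\Big|\prod_kQ(d_k\omega)-1\Big|\le\frac{\tau|v|^3}3+e^{2\tau L(v^2+L^2)}-1 .$$
The same bound holds for $Q(a\omega)$ with $\tau=|a|^3$. The right side is convex in $\tau$ and vanishes at zero, so dividing it by $\varepsilon$ gives at most its value at $\tau/\varepsilon$. Both factors of $R$ are therefore within $D(v)-1$ of $1$, where
$$D(v)\triangleq10^{-4}|v|^3+e^{1/8+v^2/512}.$$
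Hence $|R(\omega)-1|\le D(v)^2-1$. By Minkowski's inequality, $\mathbb E[D(G)^2]<1.14^2<3/2$.

Let $g$ be the inverse Fourier transform of $e^{-\omega^2/2}(R(\omega)-1)$. It is real, because $R(-\omega)=\overline{R(\omega)}$ for real $\omega$. Shifting the contour of integration yields
$$|g(x)|\le\frac1{2\sqrt{2\pi}}\,e^{y^2/2-y|x|},\qquad0\le y\le L .$$
Take $y=\min(|x|,L)$. For $|x|>L$ we have $L^2/2-L|x|\le-L^2/4-2|x|$, and $e^{-L^2/4}=\eta^4$. With $\varphi$ the standard normal density, it follows that for all $x$,
$$\varphi(x)+g(x)\ge\tfrac12\varphi(x)-\tfrac15\eta^4e^{-2|x|}.$$
Since $e^{-|y|}\le\Lambda(x-y)/\Lambda(x)\le e^{|y|}$, we have
$$H*\varphi\ge\eta\,\mathbb E[e^{-|G|}]\,\Lambda\ge0.45\,\eta\Lambda,\qquad H*e^{-2|\cdot|}\le(2s+2)\Lambda\le4\Lambda/\eta .$$
Therefore $H*(\varphi+g)\ge(0.22\,\eta-\eta^3)\Lambda\ge0$. Its total mass is $R(0)=1$. ∎

Call a *step* the period from one sample, or the start, to the next sample or the end of the clock.

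**Lemma 3.** *Let $\gamma>0$ and $\Phi(r,u)\triangleq\gamma r^2/u+40Ar/\sqrt u$. Suppose that, during a step, both $\gamma$ and the conditional mean of $(Y-c)^2$ are at most $x$. Then the expected change of $\Phi$, including a possible halving but not the Phase 3 reset, is at most $-\gamma/x$ times the probability that the step takes a sample.*

*Proof.* Write $p=r/u$, $B=40A$, and $z=a^2/u$. By (5),
$$z\le\frac1{\lambda^2u}\le A^{-2}\le10^{-4},\qquad\lambda\mathbb E[z]\le\frac1r,\qquad\gamma p\le\lambda .$$
The drift of $\Phi$ has three parts.

The motion of the clock contributes $-2\gamma p-B/\sqrt u$.

For the budget update, use $(1-z)^{-1}-1\le z+2z^2$ and $(1-z)^{-1/2}-1\le0.51z$. Its contribution is at most $\gamma p+(2/A+0.51B)/\sqrt u$.

Marks occur at rate at most $\lambda A\,\mathbb E[z^{3/2}]\le A/(r\lambda\sqrt u)$. A halving increases $\Phi$ by at most $1.01\gamma r^2/u+0.42Br/\sqrt u$. The contribution is at most $(1.01A+0.42B)/\sqrt u$.

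The total drift is thus at most $-\gamma p-A/\sqrt u\le-(\gamma/x)\lambda$. Integrating against the probability that no sample has yet been taken in this step proves the claim. ∎

**Lemma 4.** *Let $X_1,X_2,\dots$ be i.i.d. in a known bounded subset of a Euclidean space, with mean $\mu$. Let $h$ be a compactly supported vector-valued $C^3$ function. For all sufficiently large $m$, with a threshold independent of the law of $X_1$, there is an estimator $Z$ with*
$$\mathbb E[Z]=h(\mu),\qquad\|Z\|_\infty\le\sup\|h\|_\infty+2 .$$
*Its sample size is independent of the data and has mean at most $m+1$. Moreover, $m\operatorname{Var}(Z_j)\to\operatorname{Var}(\nabla h_j(\mu)\cdot X_1)$ as $m\to\infty$.*

*Proof.* We argue coordinatewise. For a sample of size $m$ with mean $\bar X$ and empirical covariance $S$, put
$$U_m=h(\bar X)-\frac1{2m}\operatorname{tr}\big(\nabla^2h(\bar X)S\big).$$
For a sample of size $2m$, let $D_m$ be $U_{2m}$ minus the average of $U_m$ over all half-samples.

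Fix the $2m$ points, with statistics $(\bar X,S)$, and let $(\bar X',S')$ belong to a uniformly random half. Then $\bar X'$ has mean $\bar X$ and covariance $S/(2m-1)$. Convex functions of a sample mean have no larger expectation without replacement than with replacement [22, Theorem 4]. Hence $\mathbb E|\bar X'-\bar X|^3=O(m^{-3/2})$ and $\mathbb E\|S'-S\|=O(m^{-1/2})$. By Taylor's theorem, the half-sample average of $U_m$ is
$$h(\bar X)+\Big(\frac1{2(2m-1)}-\frac1{2m}\Big)\operatorname{tr}\big(\nabla^2h(\bar X)S\big)+O(m^{-3/2}).$$
Thus $\|D_m\|_\infty\le C_hm^{-3/2}$ for every sample, with a known constant $C_h$.

Choose level $k\ge0$ with probability $\pi_k=C_h(2^km)^{-3/2}$, and no level otherwise. Return $U_m+D_{2^km}/\pi_k$, computing the second term from fresh samples, or return $U_m$ if no level is chosen. The expectations telescope to $\lim_k\mathbb E[U_{2^km}]=h(\mu)$. The correction is bounded by $1$, has second moment $O(m^{-3/2})$, and uses $O(m^{-1/2})$ samples on average. Finally,
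$$U_m=h(\mu)+\nabla h(\mu)\cdot(\bar X-\mu)+O(|\bar X-\mu|^2+1/m),$$
which gives the limit of the variance. ∎

## Appendix B. Proof of Theorem 1

If $\sigma_*>0$, apply Lemma 1 with $\mathrm dP_i^h=(1+h(y-\theta)/\sigma_i^2)\,\mathrm dP_i$ and $J_i=\sigma_i^{-2}$. This gives $\mathbb E[T]\ge\sigma_*^2/\beta$.

Let $\Delta(h)$ be the total variation distance between the error law and its shift by $h$. Chebyshev's inequality gives $\Delta(h)\ge1/2$ for $|h|\ge4\sqrt\beta$. Since $\Delta$ is subadditive, $\Delta(h)\ge|h|/(16\sqrt\beta)$ for $|h|\le4\sqrt\beta$.

Replace each sample independently, with probability $\epsilon$, by the constant $\theta+d$. The common mean shifts by $\epsilon d$. The original and modified runs differ with probability at most $\epsilon\,\mathbb E[T]$. Taking $\epsilon$ small gives
$$\mathbb E[T]\ge|d|/(16\sqrt\beta).$$
In $\mathcal M_0$ we can take $|d|\ge1/2$. In the model with variances below $1$, every $d$ is allowed for small $\epsilon$, so $\mathbb E[T]=\infty$.

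For a Gaussian error law on $\mathcal M_0$, take $\epsilon=1/2$ and $|d|\ge1/2$. Each divergence on the right of (6) is at most $\log2$, and the left side is at least $1/(32\beta)$. Since $32\log2<23$, the claim follows. ∎

## Appendix C. Proof of Theorem 2

**Termination.** In Phase 3, Lemma 3 applies with $\gamma=x=1$. Since $\Phi\ge0$, the conditional expected number of samples in that phase is at most
$$\beta^{-3/2}+40A\beta^{-3/4}.\tag{7}$$
At most $M$ samples precede it, so $\mathbb E[T]<\infty$.

**Positivity.** Let $w=(1-2\eta)\beta-\sum_ta_t^2$ be the Gaussian variance remaining in (3). Let $\bar u$ be the budget immediately after the halving, with $\bar u=0$ if there is no mark. Phases 1 and 2 spend at most $u_0-\bar u$, and Phase 3 spends at most $\beta^{3/2}$. Hence
$$\bar u+\beta^{3/2}\le w\le\beta .$$
A phase that starts with budget $u$ has $\sum a_t^2\le u$ and $\max|a_t|\le\sqrt u/A$. Phases 2 and 3 together therefore have
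$$\sum|a_t|^3\le(\bar u^{3/2}+\beta^{9/4})/A\le w^{3/2}/A .$$
A marked sample has $|a_t|^3/\varepsilon_t=u^{3/2}/A\le3w^{3/2}/A$, because its budget satisfies $u\le2\bar u/(1-A^{-2})$. The sum of the two bounds is $w^{3/2}/(16L^3)$.

After rescaling by $\sqrt w$, the function (3) has the form in Lemma 2, with $s=\sqrt{\beta/w}\in[1,\beta^{-1/4}]$. If there is no mark, take $a=0$ and $\varepsilon=1$ there. So (3) is a characteristic function.

**The error law.** Fix $\omega\in\mathbb R$. At the end of each step, with the clock at $r$, define
$$Z\triangleq\exp\Big(\iota\omega\int_r^1(c-\theta)\,\mathrm dr'\Big)\prod_te^{\iota\omega a_t+\omega^2a_t^2/2}f_t(\omega),$$
where the product is over the samples taken so far. Initially $Z=1$.

Consider a step that starts at $r$. Let $\lambda(y)$ be the rate after waiting time $y$, let $S(y)=\exp(-\int_0^y\lambda)$, and put $z=\iota\omega(c-\theta)$. Suppose that a sample is taken after waiting $y$. Averaging over the mark turns its factor in $Z$ into $1+\iota\omega a_t$. By A$_1$, this has conditional mean $1-z/\lambda(y)$. The step thus multiplies $Z$ by a variable with conditional mean
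$$S(r)e^{zr}+\int_0^r(\lambda(y)-z)S(y)e^{zy}\,\mathrm dy=1,$$
because the integrand is the derivative of $-S(y)e^{zy}$.

So $Z$ is a martingale. It is bounded: $\sum_ta_t^2\le\beta$, the marked factor has modulus at most $1+|\omega|^3\beta^{3/2}$, and every other $f_t$ has modulus at most $1$. Its final value $Z_\infty$ therefore has mean $1$. By (2) and (3),
$$\mathbb E\big[e^{\iota\omega(\hat\theta-\theta)}\big]=\hat\rho_{\beta,\eta}(\omega)\,\mathbb E[Z_\infty]=\hat\rho_{\beta,\eta}(\omega).\qquad∎$$

## Appendix D. Proof of Theorem 3

For $k\ge2$ i.i.d. samples in $[0,1]$, the sample standard deviation satisfies [21, Theorem 10]
$$\mathbb P\big\{|\hat s-\sigma|>\sqrt{2\ell/(k-1)}\big\}\le2e^{-\ell}.$$
Together with Hoeffding's inequality, this shows that
$$|\hat s_i-\sigma_i|\le\delta_i\quad\text{and}\quad|\hat m_i-\theta|\le\delta_i\qquad\text{for all }i\tag{8}$$
throughout the first $M$ samples, except with probability at most $4KMe^{-\ell}\le8\beta^2$. Let $N\le M$ count the samples taken in Phases 1 and 2, in steps that begin before (8) first fails.

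Put $\gamma=\sigma_*^2+\kappa$. While (8) holds, (4) gives
$$\sigma_\psi^2+(c-\theta)^2\le(\hat s_\psi+2\delta_\psi)^2\le(\sigma_*+3\delta_\psi)^2 .$$
Hence Lemma 3 applies, and $\sqrt x\le\sqrt\gamma+3\delta_\psi$. The latter gives $1-\gamma/x\le6\delta_\psi/\sqrt\gamma$. Summing Lemma 3 over the steps yields
$$\mathbb E\sum_{t\le N}\frac\gamma{x_t}\le\Phi_0\triangleq\Phi(1,u_0)\le\frac{\sigma_*^2+C\kappa}\beta ,$$
where we used $1/u_0\le1/\beta+3/\sqrt\beta$.

By the Cauchy–Schwarz inequality over the sources, the widths $\delta_\psi$ of the first $N$ steps sum to at most $5\sqrt{K\ell N}$. With $b=30\sqrt{K\ell/\gamma}$, it follows that $\mathbb E[N]\le\Phi_0+b\sqrt{\mathbb E[N]}$. Therefore
$$\mathbb E[N]\le\Phi_0+b\sqrt{\Phi_0}+b^2\le\frac{\sigma_*^2+C\kappa}\beta,$$
since $\Phi_0\le C\gamma/\beta$, $\gamma\ge\kappa$, and $K\ell\le\kappa^2/\beta$.

Next, $\mathbb E[\min(T,M)]\le\mathbb E[N]+8\beta^2M$. By Markov's inequality, Phase 3 is reached with probability at most $C\beta$. As $\kappa\le1$, the bound (7) is at most $41\beta^{-3/2}$. Phase 3 thus adds at most $C\beta^{-1/2}$ expected samples. We conclude that
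$$\mathbb E[T]\le(\sigma_*^2+C\kappa)/\beta,$$
which is the first claim.

For the second claim, put $n_*=\sigma_*^2/\beta$. The case $n_*=0$ follows from the first claim, so assume $n_*>0$. Let $U=\sum_{t\le T}1/\lambda_t$. Its compensator is the length of the clock, so
$$\mathbb E[U]=1,\qquad\operatorname{Var}(U)=\mathbb E\sum_t\lambda_t^{-2}\le\sigma_*^{-2}\,\mathbb E\sum_ta_t^2\le1/n_* .$$
Expanding the square gives $\mathbb E\sum_t(1-n_*/\lambda_t)^2\le\mathbb E[T]-n_*$. Now write $T-n_*=\sum_t(1-n_*/\lambda_t)+n_*(U-1)$. By the Cauchy–Schwarz inequality,
$$\mathbb E|T-n_*|\le\sqrt{\mathbb E[T](\mathbb E[T]-n_*)}+\sqrt{n_*}\le C\sqrt\kappa/\beta.\qquad∎$$

## Appendix E. Proof of Theorem 4

We may assume $\mathbb E[T]<\infty$.

In (P), apply Lemma 1 along straight lines through $\vartheta$. For every vector $h$ and every $j$,
$$h^\top\Big(\sum_i\mathbb E[N_i]I_i\Big)h\ge nh_j^2/b_j .$$
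For $\epsilon>0$, the inverse of $\sum_i(\mathbb E[N_i]+\epsilon)I_i$ therefore has $j$th diagonal entry at most $b_j/n$. Normalizing the weights gives $\mathbb E[T]+K\epsilon\ge nV$. Let $\epsilon\to0$.

In (S), we may assume that every $I_i$ is finite. Source $i$ then has an absolutely continuous density $f$ [23, Theorem 4.2], whose location family is differentiable in quadratic mean [25, Section 12.2]. Put $g=f(\cdot-2h)$. The density $(f+g)/2$ is symmetric about $\theta+h$, and
$$\mathrm{KL}\Big(f\,\Big\|\,\frac{f+g}2\Big)=\int\Big(f\log\frac{2f}{f+g}+\frac{g-f}2\Big).$$
The ratio of the integrand to $(\sqrt g-\sqrt f)^2$ is bounded, and it tends to $1/2$ as $g/f\to1$. Moreover, $h^{-2}(\sqrt g-\sqrt f)^2\to(f'^2/f)\mathbf 1_{\{f>0\}}$ in $L^1$. The divergence is thus $(I_i+o(1))h^2/2$, and Lemma 1 applies. ∎

## Appendix F. Proof of Theorem 5

Rescale so that $\|\vartheta\|_\infty\le1$. Smoothly truncate each $\Psi$ so that $\|\Psi\|_\infty\le2$, leaving values in $[-3/2,3/2]$ unchanged. Cover each $O$ by countably many open balls whose closures lie in $O$. For each ball, choose a smooth cutoff $\chi\in[0,1]$ that equals $1$ on the ball and has compact support in $O$.

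This produces a sequence $(\mu^k,\chi_k,h_k)$, with $h_k=\chi_k\Psi_k$, such that
$$h_k(\mu^k(P))=\chi_k(\mu^k(P))\,\vartheta(P)\qquad\text{for every }P\in\mathcal M.\tag{9}$$

**Step 1: one probe.** One sample from each source gives a bounded vector with mean $\mu^k$. Lemma 4 then gives an unbiased estimator $(U^k,B^k)$ of $(h_k,\chi_k)(\mu^k)$. It is bounded by $4$ and has a known expected cost $e_k$.

Run stages $t=1,2,\dots$. In stage $t$, average $Ct$ fresh copies of $B^k$ for each $k\le t$ with $e_k\le t$. Choose $C$ so that all these averages are within $1/8$ of their means with probability at least $1-2^{-t-2}$. Stop as soon as some average is at least $7/8$. Call its index $k^*$, and output a fresh copy of $(U^{k^*},B^{k^*})$.

Every $P$ has an index with $\chi_k(\mu^k(P))=1$. For all large $t$, the probability of continuing past stage $t$ is therefore at most $2^{-t}$. Stage $t$ costs $O(t^3)$ on average, so the total expected cost is finite. By (9), the output has mean $(\pi\vartheta,\pi)$, where
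$$\pi=\mathbb E\big[\chi_{k^*}(\mu^{k^*}(P))\big]\ge(3/4)^2>1/2 .$$
Apply Lemma 4 to independent copies of this output, using a function that is bounded by $3$ and equals $y/z$ on $\{\|y\|_\infty\le1,\ 1/2\le z\le1\}$. We obtain a probe $Z^0$, bounded by $5$, with finite expected cost $e_0(P)$.

**Step 2: efficient probes.** Fix $k$ and a vector $p$ of positive integers, with sum $|p|$. Form one observation by averaging the $i$th statistic of chart $k$ over $p_i$ samples, for every $i$. Let $(U,B)$ be the estimator of $(h_k,\chi_k)$ given by Lemma 4 at size $m$. With an independent copy of $Z^0$, put
$$Z=U+(1-B)Z^0 .$$
By (9), $Z$ is a probe. It is bounded by $30$, and its expected cost is at most $(m+1)|p|+e_0(P)$.

If $\chi_k=1$ near $\mu^k(P)$, Lemma 4 gives $m\,\mathbb E[(1-B)^2]\to0$. Consequently $m\operatorname{Var}(Z_j)\to\sum_iv_{ij}/p_i$. Define
$$R_{k,p,m}\triangleq m|p|\max_j\operatorname{Var}(Z_j)/b_j .$$
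Since rational allocations are dense,
$$\inf_{k,p}\ \limsup_{m\to\infty}R_{k,p,m}\le W(P).\tag{10}$$

**Step 3: selection and estimation.** Choose $m=m(n)\to\infty$, and finite sets $\mathcal K_n$ that increase to all pairs $(k,p)$. Let them grow so slowly that size $m$ is admissible in Lemma 4 for every pair in $\mathcal K_n$, and that $m$, $|\mathcal K_n|$, and every $|p|$ are at most $\log n$. These choices do not depend on $P$.

Draw $\lceil\sqrt n\rceil$ outputs of each probe in $\mathcal K_n$, and select the probe with the smallest empirical $R$. This pilot has expected cost $o(n)$. Each empirical variance has mean absolute error $O(n^{-1/4})$. By (10), the selected value $R^*$ satisfies $\limsup_n\mathbb E[R^*]\le W(P)$.

For each $j$, run the procedure of Section 4 with one source, on the stream $(Z_j+30)/60$ of fresh outputs. Use tolerance $b_j/(3600n)$ and $\eta=n^{-2}$, and undo the affine transformation at the end. These parameters are admissible for all $n$ beyond a threshold independent of $P$. Conditionally on the pilot, Theorem 2 gives the claimed error laws.

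Let run $j$ use $T_j$ outputs. The runs share their stream, so $\max_jT_j$ outputs are generated. The second bound of Theorem 3 gives
$$\mathbb E\big[\max_jT_j\mid\text{pilot}\big]\le\frac{nR^*}{m|p|}+O(n^{4/5}).$$
Whether an output is requested is decided before it is generated. By Wald's identity, the conditional expected number of samples after the pilot is at most
$$nR^*\Big(1+\frac{1+e_0(P)}m\Big)+o(n),$$
uniformly over the pilot. Taking expectations completes the proof. ∎

## Appendix G. Proof of Theorem 6

**Model (P).** Fix $\vartheta^\circ\in\Omega$ and $q$. Let $g_i$ be the score of source $i$ at $\vartheta^\circ$, truncated at a high level, and let $F(\vartheta)=\sum_iq_i\mathbb E_\vartheta[g_i]$. This map is $C^3$. As the truncation level grows,
$$F'(\vartheta^\circ)\to\sum_iq_iI_i,\qquad\operatorname{Cov}(g_i)\to I_i .$$
For a high enough level, $F$ is therefore a $C^3$ diffeomorphism on an open ball $\mathcal B$ around $\vartheta^\circ$.

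By identifiability and compactness, there are finitely many indicators whose vector of means, for $\vartheta\in\Omega\setminus\mathcal B$, stays a positive distance from its value at $\vartheta^\circ$. Append them to the statistics. On a small neighborhood of the resulting mean vector, $\Psi=F^{-1}(\sum_iq_i\mu_i)$ defines a chart, where $\mu_i$ is the coordinate of the truncated score. As the truncation level grows, this chart satisfies
$$\sum_i\frac{v_{ij}}{q_i}\to\Big[\Big(\sum_iq_iI_i\Big)^{-1}\Big]_{jj}\quad\text{at }\vartheta^\circ .$$

Within a fixed chart, the $v_{ij}$ are continuous in $\vartheta$. For each rational $y$, the set $\{V<y\}$ is thus covered by relatively open sets, on each of which one chart and one allocation have cost below $y$. Take a countable subcover for each $y$. The resulting charts satisfy A$_3$ and give $W\le V$.

**Model (S).** Fix $P$ and a source $i$. By [23, Theorem 4.2], $I_i$ is the supremum of $(\mathbb E s'(Z_i))^2/\mathbb E s(Z_i)^2$ over compactly supported $C^1$ functions $s$. By symmetry, odd functions suffice. Extending them periodically with a long period and taking Fejér means shows that
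$$\inf_s\frac{\mathbb E s(Z_i)^2}{(\mathbb E s'(Z_i))^2}\le\frac1{I_i},\tag{11}$$
where $s$ now ranges over finite sine sums with rational coefficients and frequencies, and with $\mathbb E s'(Z_i)\ne0$.

For such an $s$, the quantity $\mathbb E\,s(Y-y)$ is a smooth function of $y$ and of finitely many trigonometric moments of source $i$. Under every member of the model, it vanishes at the center of symmetry. The implicit function theorem gives a smooth function $\Psi$ of these moments that is the unique zero near $\theta$. Its variance $v_{i0}$ is the ratio in (11).

It remains to ensure that nearby moments force a nearby center. Append $\cos(\omega Y)$ and $\sin(\omega Y)$ to the statistics. Here $\omega>0$ is rational, smaller than the reciprocal length of the parameter interval, and small enough that $\mathbb E\cos(\omega Z_i)\ne0$. Under every member of the model, $\mathbb E e^{\iota\omega Y}$ is a real multiple of $e^{\iota\omega\theta}$. Near a nonzero value, it therefore determines $\theta$ continuously. So $\Psi$ defines a chart on a small neighborhood.

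There are countably many choices of statistics. For each choice, the Lindelöf property of the space of moments reduces the charts to countably many. The value of $v_{i0}$ at a covered point is still the ratio in (11). Concentrating $q$ on the best source gives $W\le V$. ∎
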